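# Balanced k-Clustering with Fair Outliers: A Constant-Factor Approximation with No Violations

Claude

*Autonomous unpublished manuscript*

## Abstract

A clustering can treat a group unfairly by under-representing it in some clusters, or by discarding too many of its points as outliers. Almanza, Epasto, Panconesi and Re (WSDM 2022) showed that preventing both effects can cost arbitrarily more than preventing either one, and left the combined problem open.

We solve this problem for every fixed number of colors and all fixed balance bounds under which each color must appear in each cluster. We give a deterministic polynomial-time constant-factor approximation for k-median, k-means and every other finite power of the distance, in arbitrary metrics. The algorithm opens at most $k$ centers, discards exactly the prescribed number of points of each color, and meets the balance bounds in every cluster with no additive error. Earlier constant-factor algorithms take time exponential in $k$ and in the number of outliers. Our main tool is an analogue of the matching polytope for fairlets, which can be optimized exactly and rounded with constant loss.

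**Keywords:** clustering; outliers; fairness; fairlets; k-means; approximation algorithms.

## 1 Introduction

In k-clustering we choose $k$ centers and assign points to them, minimizing the sum of the $p$-th powers of the assignment distances. The cases $p=1$ and $p=2$ are k-median and k-means. A few noisy points can dominate this sum, so one usually lets the algorithm discard some *outliers* [11].

When points have *colors* that represent protected groups, two fairness requirements arise. Clusters should be *balanced*, with the share of each color lying in a prescribed range [6, 7, 14]. Outliers should be *fair*, with each color losing a prescribed number of points [3]. Neither requirement replaces the other. For example, one can balance the clusters by discarding the inconvenient members of a single group.

Almanza et al. [3] formulated *balanced clustering with fair outliers*, which imposes both. They gave instances where each requirement alone can be met at cost zero, while the two together are arbitrarily expensive. They proposed the combined problem as future work.

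The usual approach to balance breaks down here. That approach first splits the input into small balanced sets, called *fairlets*, and then clusters the fairlets. With outliers, the right fairlets depend on which regions the centers will serve. The right centers depend in turn on how many points of each color can be packed into fairlets near them. Since the budgets are exact, even the parities of these counts matter.

We give a polynomial-time constant-factor approximation that violates no constraint (Theorem 5.1). To our knowledge, none was known even for k-median with two colors in ratio 1:1. The proof has three parts.

1. We introduce a linear relaxation of fairlet packing with constraints for every subset of the points. We optimize over it exactly, and round it when the centers are given.
2. An exact optimum of the relaxation is also good in the neighborhood of any unknown solution. We can therefore fix fractional fairlets before choosing centers. This yields a solution with $k+O(1)$ centers.
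3. If the surplus centers cannot be spared, the instance is so rigid that it splits into independent blocks, which we combine by dynamic programming.

The result is theoretical. The ratio and the exponent of the running time depend on $p$, the number of colors and the balance bounds, and both are large.

**Road map.** Section 2 discusses earlier work and Section 3 sets up notation. Section 4 shows that the number of colors must be restricted. Section 5 presents the algorithm and its guarantees, and Section 6 concludes. The analysis is in Appendices A–C.

## 2 Related Work

**Clustering with outliers.** Charikar et al. [11] introduced the problem. Constant factors without violations are due to Chen [12] for k-median, and to Krishnaswamy, Li and Sandeep [25] for k-median and k-means.

**Fair outliers.** Almanza et al. [3] obtain constant cost while exceeding the budgets by a factor $3k+2$. For k-median with $c$ colors, Dabas, Khuller and Rivkin [17] obtain cost ratio $O(c/\epsilon)$ with violation $c+\epsilon$. The rounding of Gupta, Moseley and Zhou [22] respects the budgets with $k+O(c)$ centers. True approximations are known for k-center with fixed $c$ [4], and for k-median in time exponential in $k$ and the number of outliers [2]. None of these results balances the clusters.

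**Balanced clusters.** Fairlets are due to Chierichetti et al. [14]. Without outliers, general bounds admit constant factors with an additive violation in each cluster [6, 7, 13]. For k-median, Dai, Makarychev and Vakilian [18] avoid the violation with ratio $O(\log k)$ in time $n^{O(c)}$. Böhm et al. [9] obtain a constant factor for colors in equal proportions.

**Both requirements.** The closest work is by Dabas, Gupta and Inamdar [16], who treat balance bounds with per-color budgets; see also Jaiswal and Kumar [23]. Their running times are exponential in $k$ and the number of outliers. Arutyunova et al. [5] give polynomial-time algorithms for k-center with an exact target ratio, when the minority color has no outliers or when there are two colors in ratio 1:1.

**Techniques we borrow.** Our relaxation extends Edmonds' odd-set inequalities by means of the Blair–Jeroslow theorem [8]. Its separation uses the odd-cut argument of Padberg and Rao [31] and tree packing in the style of Karger [24]. Related cut problems are studied in [29]. The rounding uses an r-gather-style grouping [1] and the passage from bounded flows to bounded displacements, in the spirit of Laczkovich [26]. Lemma B.2 is the iterative rounding of [22, 25]. Removing a constant surplus of centers is a theme of [4, 27]. For that step we use the separation condition of Ostrovsky et al. [30] and radii in the style of Mettu and Plaxton [28].

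## 3 Preliminaries

We are given a set $X$ of $n$ points, a finite set $Y$ of candidate centers, and a metric $d$ on $X\cup Y$. Points may coincide. In Euclidean space, taking $Y=X$ loses a factor of at most $2^p$. Each point has one of $c\ge2$ colors, and $\mu(A)\in\mathbb N^c$ counts the colors in $A\subseteq X$. For a function $\psi$ of color vectors, we abbreviate $\psi(\mu(A))$ to $\psi(A)$.

Fix $c$, a power $p\ge1$, and rational bounds $0<\alpha_a\le\beta_a\le1$. Hidden constants depend only on these. A set $A$ is *balanced* if $\alpha_a|A|\le\mu_a(A)\le\beta_a|A|$ for every color $a$.

Given $k$ and $z\in\mathbb N^c$, *balanced k-clustering with fair outliers* asks us to discard exactly $z_a$ points of each color $a$, and to assign the rest to at most $k$ centers so that every cluster is balanced. The cost is the sum of the $p$-th powers of the assignment distances.

**Fairlets.** By Gordan's lemma, the balanced color vectors are exactly the sums of vectors from a finite list $g_1,\dots,g_r$ of nonzero *types*. Let $G$ be the matrix with these columns, and let $f=\max_j\|g_j\|_1$. From now on we use only that **$G$ is a fixed matrix with positive integer entries**.

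A *fairlet* of type $j$ is a set $F$ with $\mu(F)=g_j$, labeled by $j$. There are $O(n^f)$ fairlets, and each contains every color. A *packing* $P$ is a family of disjoint fairlets, and $t(P)\in\mathbb N^r$ counts its types. For $S\subseteq Y$ put
$$\kappa_S(F)=\min_{i\in S}\sum_{v\in F}d(v,i)^p .$$
We extend $t$ and $\kappa_S$ linearly to packings and to vectors $x=(x_F)$.

Let $\mathrm{OPT}_k(N)$ be the minimum of $\kappa_S(P)$ subject to $|S|\le k$ and $t(P)=N$, or $\infty$ if there is no such pair. Our problem is to minimize $\mathrm{OPT}_k(N)$ over the polynomially many $N\in\mathbb N^r$ with $GN=\mu(X)-z$. We assume $N\neq0$.

**Integer programs with a fixed matrix.** Let
$$I^*(\mu)=\{m\in\mathbb R^r_{\ge0}:Gm\le\mu\},\qquad I(\mu)=I^*(\mu)\cap\mathbb Z^r .$$
The finite objects in the following facts depend only on $G$.

**Fact 3.1** (Graver [20], applied to $[G\mid \mathrm{Id}]$). *There is a finite set of nonzero* moves *in $\mathbb Z^r$ with the following property. For $m,m'\in I(\mu)$, the difference $m'-m$ is a sum of moves such that $m$ plus any sub-sum lies in $I(\mu)$. The same holds for $I^*(\mu)$, with nonnegative real multiples of moves.*

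**Fact 3.2.** *The orthant $\mathbb R^r_{\ge0}$ is covered by finitely many cones $\sigma$, each generated by a finite set $W_\sigma\subseteq\mathbb N^r\setminus\{0\}$, such that for every $\mu\ge0$ a single point of $I(\mu)$ maximizes all $w\in W_\sigma$. The same holds for $I^*(\mu)$.*

*Proof.* Cut the orthant into full-dimensional cones by the hyperplanes orthogonal to the moves. Take a maximizer of some $\pi$ in the interior of $\sigma$. If it did not maximize $w\in\sigma$, Fact 3.1 would give a feasible move improving $w$. That move would also improve $\pi$. ∎

Let $W=\bigcup_\sigma W_\sigma$. Write $w(F)=w_j$ for a fairlet of type $j$, and let $\varphi_w(\mu)=\max_{m\in I(\mu)}w\cdot m$.

By LP duality,
$$\max_{m\in I^*(\mu)}w\cdot m=\min_{h\in\mathcal H_w}h\cdot\mu$$
for a finite set $\mathcal H_w$ of vectors $h\ge0$ satisfying $h\cdot g_j\ge w_j$ for all $j$. We add to $\mathcal H_w$ the dual-feasible vectors $\|w\|_\infty e_a$, one per color. After scaling $w$, all vectors of $\mathcal H_w$ are integral.

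**Fact 3.3** (Blair and Jeroslow [8]). *On $\mathbb N^c$, the function $\varphi_w$ is the minimum of a finite set $\Psi_w$ of integer-valued functions. Each is built from rational linear functions by nonnegative rational combinations and rounding down.*

Each $\psi\in\Psi_w$ is superadditive. Let $\ell$ be the linear function obtained by deleting its roundings, and call $\eta=\ell-\psi\ge0$ its *loss*. Since $\ell\ge\psi\ge\varphi_w$ on $\mathbb N^c$, the coefficients of $\ell$ are nonnegative and $\ell(F)\ge w(F)$.

The loss is subadditive and periodic in every coordinate. Its zeros therefore form a subgroup of $\mathbb Z^c$ of finite index, and $\eta$ is constant on cosets. The coset of $\mu(A)$ is the *residue* of $A$. Let $q$ be an upper bound on all these indices.

**Fact 3.4** (Cook et al. [15]). *Fix an integer matrix $M$. If $\{m:Mm\le b\}$ contains an integer point, then each of its points is within $O(1)$ of one of its integer points.*

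## 4 Lower Bounds

Some restriction on the colors is necessary. The following reduction adapts one from [4].

**Theorem 4.1.** *If $c$ is part of the input, it is NP-hard to decide whether the optimum is zero. This holds on the real line, with $\alpha_a=1/(2c)$ and $\beta_a=1$.*

*Proof.* Given a graph with at least $k$ vertices, create a location for each vertex and a color for each edge. Each location holds one point of every color, and a second point for each incident edge. Require exactly $k+1$ inliers of each color.

In a zero-cost solution, the at most $k$ locations used must cover every edge. Conversely, given a vertex cover of size $k$, keep the first points at its locations and one second point per color. All resulting clusters are balanced. ∎

## 5 An Algorithm for Balanced Clustering with Fair Outliers

### 5.1 The algorithm

The algorithm combines two procedures, Surplus and Stable. Below, $s$ is the constant of Theorem 5.3.

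> **Algorithm 1**
>
> **for** each $N\in\mathbb N^r$ with $GN=\mu(X)-z$, and each guess $B$ of the cost:
> 1. if $k>s$, run Surplus$(N,k-s,B)$;
> 2. for each positive $k'$ with $k-s<k'\le k$, run Stable$(N,k',B)$.
>
> **return** the cheapest feasible solution found.

**The relaxation.** Both procedures rest on the polytope $\mathcal P$ of vectors $x\ge0$, indexed by fairlets, that satisfy
$$\sum_{F\ni v}x_F\le1\quad(v\in X),\qquad\quad \sum_{F\subseteq A}w(F)x_F\le\varphi_w(A)\quad(A\subseteq X,\ w\in W).$$
Every packing belongs to $\mathcal P$.

**Assigning points to given centers.** We minimize $\kappa_S(x)$ over $x\in\mathcal P$ with $t(x)\ge N$. We round the optimum separately for each $w\in W$ by a minimum-cost flow, and merge the results into one packing. This packing misses $N$ by $O(1)$ fairlets in total, which we restore by enumeration.

**Choosing centers.** Surplus ignores $k$ at first and computes optima of $\mathcal P$ under various rewards for the types. It treats a mixture of these optima as a weighted set of clients, and clusters them.

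**Avoiding extra centers.** Stable handles instances where giving up one center is very expensive. It finds a well-separated list of possible centers and guesses the smallest distance between a used and an unused one. Fairlets that reach that far can be rebuilt near the unused center. What remains splits into independent blocks.

### 5.2 Theoretical guarantees

**Theorem 5.1.** *For all fixed $c$, $p\ge1$ and rational bounds $0<\alpha_a\le\beta_a\le1$, Algorithm 1 is a deterministic polynomial-time $O(1)$-approximation for balanced k-clustering with fair outliers. It opens at most $k$ centers, discards exactly $z_a$ points of each color $a$, and returns only balanced clusters.*

Changing the enumeration of $N$ gives the same result for budgets of the form "at most $z_a$", or for a single total budget. Theorem 5.1 follows from the next three statements, all proved in the appendix.

**Theorem 5.2** (given centers). *Given $S$ and $N$, we can find in polynomial time a packing $P$ with $t(P)=N$, if one exists, such that $\kappa_S(P)$ is within a constant factor of the minimum.*

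**Theorem 5.3** (Surplus). *There is a constant $s$ such that, given $B>0$ with $\mathrm{OPT}_k(N)\le B$, we can find in polynomial time a solution with type counts $N$, at most $k+s$ centers and cost $O(B)$.*

**Theorem 5.4** (Stable). *There is a constant $K$ such that, given $B>0$ with $\mathrm{OPT}_k(N)\le B$ and $\mathrm{OPT}_{k-1}(N)>KB$, we can find in polynomial time a solution with type counts $N$, at most $k$ centers and cost $O(B)$.*

## 6 Conclusions

Balanced clusters and fair outliers can be enforced together, exactly, within a constant factor of the optimal cost. Our proof needs fixed balance bounds and a positive lower bound for every color. Removing either assumption, and finding a practical algorithm, are natural next questions.

## A The Relaxation: Analysis

We write $\partial U$ for the set of edges leaving a vertex set $U$.

We use the following result of [19]. Suppose the cuts to be covered are those separating prescribed pairs, or those whose sides have nonzero sum in an abelian group in which the sum of all vertices is zero. Then a covering forest of cost at most twice the optimum of the cut LP can be found in polynomial time.

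### A.1 Optimizing over $\mathcal P$

Fix $w\in W$ and $\psi=\ell-\eta\in\Psi_w$. Let $x\ge0$ satisfy $\sum_{F\ni v}x_F\le1$ for all $v$. Define the *demand*
$$D(v)=\sum_{F\ni v,\ w(F)>0}w(F)\,x_F\,\frac{\ell(v)}{\ell(F)}\ \le\ \ell(v).$$

**Lemma A.1.** *The polytope $\mathcal P$ has a polynomial-time separation oracle.*

*Proof.* For each $w$ and $\psi$ we must test whether $\mathrm{sl}(A)\ge\eta(A)$ for all $A$, where
$$\mathrm{sl}(A)=\ell(A)-\sum_{F\subseteq A}w(F)x_F=(\ell-D)(A)+\sum_{F\not\subseteq A,\ w(F)>0}w(F)x_F\frac{\ell(F\cap A)}{\ell(F)} .$$
The first expression shows that $\mathrm{sl}$ is submodular.

Let $X^0=\{v:\ell(v)=0\}$. Its points have zero residue, and adding them to $A$ does not increase $\mathrm{sl}$. So it suffices to consider $A\supseteq X^0$.

Build a graph on $X\setminus X^0$ and a root $o$. The edge $vo$ has weight $\ell(v)-D(v)$. The edge $uv$ has weight $\sum x_F$, summed over fairlets containing $u,v$ with $w(F)>0$. By the second expression, $\mathrm{sl}(A)$ is within constant factors of the weight of the cut $\partial(A\setminus X^0)$.

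Give $o$ the residue that makes the total zero, and call a cut *odd* if its sides have nonzero residue. If there is no odd cut, then $\eta$ vanishes on all sets and nothing is violated. Otherwise let $\lambda$ be the minimum weight of an odd cut. It is attained by a fundamental cut of a Gomory–Hu tree, because every odd cut separates the ends of a tree edge whose fundamental cut is odd.

The function $\eta$ takes finitely many values. So if $\lambda$ is below a suitable positive constant, the minimum odd cut gives a violated set. Otherwise every violated set has cut weight $O(1)=O(\lambda)$.

In the latter case, the edge weights divided by $\lambda$ fractionally cover all odd cuts. By [19] and the Carr–Vempala decomposition [10], we can compute a convex combination of polynomially many covering forests that is dominated by $2/\lambda$ times the weights. Every tree of a covering forest has zero residue. A violated set is crossed by only $O(1)$ edges of one of these forests.

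Guess this forest and these edges. Also guess which of the $O(1)$ pieces of the broken trees lie in $A$. The rest of $A\setminus X^0$ is a union of intact trees avoiding $o$. The value $\eta(A)$ does not depend on which intact trees are chosen, so submodular minimization [21] over these choices finds a violated set. ∎

We can therefore optimize over $\mathcal P$ exactly with the ellipsoid method [21].

### A.2 Rounding for one weight vector

Fix $S$, $x\in\mathcal P$ and $N\in\mathbb N^r$ with $t(x)\ge N$. Let $C=\kappa_S(x)$.

Join two points if some fairlet contains both. The resulting graph is connected, since $c\ge2$ and fairlets contain every color. Give the edge $uv$ length $\mathrm{len}(uv)=\min_{F\ni u,v}\kappa_S(F)$ and capacity $x(uv)=\sum_{F\ni u,v}x_F$. Then
$$\sum_e \mathrm{len}(e)\,x(e)=O(C).\tag{1}$$
Let $L$ be the largest entry of a vector in $W$. The constraints of $\mathcal P$ give, for every $w$, $\psi$ and $U\subseteq X$,
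$$D(U)\le\psi(U)+L\,x(\partial U).\tag{2}$$

Put $\delta=1/(4qL)$. Call two points equivalent if no cut of capacity less than $\delta$ separates them. Contract each equivalence class to a *node*. Any two nodes are still separated by a cut of capacity less than $\delta$. In this subsection, distances and diameters refer to the shortest-path distance $\mathrm{dist}$ of the contracted graph.

The next lemma replaces the exponentially many constraints of one $\psi$ by plain capacities.

**Lemma A.2.** *For each $w\in W$ and $\psi\in\Psi_w$ we can compute a family of* bins, *each a set of at most $q$ nodes with an integer capacity, such that:*

*(a) for every union $A$ of nodes, the bins contained in $A$ have total capacity at most $\psi(A)$;*

*(b) the demand $D$ can be shipped fractionally to the bins, within their capacities, at total cost $O(C)$. Here one unit shipped from node $v$ to bin $b$ costs $\mathrm{diam}(\{v\}\cup b)$.*

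*Proof.* For a set $U$ of nodes let
$$\mathrm{gain}(U)=\psi(U)-\sum_{v\in U}\psi(v)=\sum_{v\in U}\eta(v)-\eta(U).$$
This is a nonnegative integer, monotone in $U$. It depends only on $U\cap Z$, where $Z$ is the set of nodes with nonzero residue. Any $q$ nodes of $Z$ contain a nonempty subset of zero residue, and so have positive gain.

Every node $v$ is a bin of capacity $\psi(v)$. We will add pairwise disjoint sets of positive gain as bins of capacity one. Property (a) then follows from superadditivity.

If $\mathrm{gain}(Z)=0$, then $\psi$ is additive over nodes. By (2) and max-flow min-cut, all demand can be routed to the singleton bins with edge capacities $Lx$. By (1) this costs $O(C)$. So assume $\mathrm{gain}(Z)>0$.

Let $\varrho_v$ be the least radius such that the nodes of $Z$ within that distance of $v$ have positive gain. Then $|\varrho_u-\varrho_v|\le\mathrm{dist}(u,v)$. For $T\subseteq Z$, let $\nu(T)$ be the minimum of $x(\partial U)$ over node sets $U$ with $U\cap Z=T$.

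*Step 1: fill the singleton bins.* Consider the components of the graphs on $Z$ that join nodes at distance less than $\theta$, for all $\theta\ge0$. They form a laminar family. Its maximal members of zero gain partition $Z$, and we call them *groups*.

For each group $T$ choose an inclusion-minimal set $U_T$ attaining $\nu(T)$. These sets are pairwise disjoint. Indeed, posimodularity of cuts shows that $U_T\setminus U_{T'}$ also attains $\nu(T)$.

Every $U\subseteq U_T$ has zero gain, so (2) gives
$$D(U)\le\sum_{v\in U}\psi(v)+L\,x(U,U_T\setminus U)+L\nu(T).$$
Hence all but $L\nu(T)$ of the demand of $U_T$ can be routed to singleton bins inside $U_T$, with edge capacities $Lx$.

A node outside $Z$ has $D(v)\le\ell(v)=\psi(v)$, so it can hold its own demand. If we start from this assignment and augment, the unrouted demand of $U_T$ lies on $T$. Nodes outside all the sets $U_T$ keep their demand. By (1), this step costs $O(C)$.

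*Step 2: bound what remains.* Let $\mathrm{sep}(T)=\mathrm{dist}(T,Z\setminus T)$. For $\theta<\mathrm{sep}(T)/2$, the $\theta$-neighborhood of $T$ has cut capacity at least $\nu(T)$. Such neighborhoods of different groups are disjoint. Integrating over $\theta$ and using (1),
$$\sum_T\nu(T)\,\mathrm{sep}(T)=O(C).$$

A group has fewer than $q$ nodes, so its diameter is at most $q\cdot\mathrm{sep}(T)$. By maximality, the component containing $T$ under distances at most $\mathrm{sep}(T)$ has positive gain. For $v\in T$, either this whole component or $q$ of its nodes lie within $q\cdot\mathrm{sep}(T)$ of $v$. Thus $\varrho_v\le q\cdot\mathrm{sep}(T)$.

Since $\nu(T)\le\sum_{v\in T}\nu(v)$, we can redistribute the remaining demand inside each group so that $v$ holds an amount $e_v\le L\nu(v)$. This costs $O(C)$, and $\sum_ve_v\varrho_v=O(C)$.

*Step 3: spread it out.* Take a node set $U$ that meets $Z$. While some part of $U$ contains two nodes of $Z$, split it along a cut of capacity less than $\delta$ that separates them. Each split adds less than $2\delta$ to the total boundary of the parts. At the end, each part contains exactly one node of $Z$. Therefore
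$$\sum_{v\in U\cap Z}\nu(v)\le x(\partial U)+2\delta\,|U\cap Z|.$$
By max-flow min-cut, the remaining demand can be moved, with edge capacities $Lx$, so that it lies on $Z$ and each $v\in Z$ holds $e'_v\le2L\delta$. This costs $O(C)$. Since $\varrho$ is 1-Lipschitz, $\sum_ve'_v\varrho_v=O(C)$.

*Step 4: create the extra bins.* Scan $Z$ by increasing $\varrho_v$. Make $v$ a *leader* if no earlier leader is within $2\varrho_v$. Then attach each node of $Z$ to its nearest leader.

If $v$ is attached to $u$, then $\mathrm{dist}(u,v)\le2\varrho_v$, and so $\varrho_u\le3\varrho_v$. Moreover, every node of $Z$ within $\varrho_u$ of a leader $u$ is attached to $u$.

Sort the nodes attached to $u$ by their distance from $u$. Repeatedly remove the shortest prefix of positive gain and make it a bin. The first bin exists and lies within $\varrho_u$ of $u$. Each bin, and the final remainder, has at most $q$ nodes.

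Nodes in the first bin ship to that bin. Every other node ships to the last bin completed before it in the order. A unit from $v$ then costs $O(\varrho_v)$, and each bin receives at most $2q\cdot2L\delta=1$. ∎

A *$w$-chain* is a sequence of points $(v_h)_{h\in\mathcal H_w}$, taken in a fixed order of $\mathcal H_w$. We regard a multiset $\mathcal E$ of fairlets as a hypergraph on $X$.

**Lemma A.3.** *We can compute a multiset $\mathcal E$ of fairlets with $\kappa_S(\mathcal E)=O(C)$, and exactly $w\cdot N$ many $w$-chains for each $w\in W$, such that:*

*(a) a point $v$ occupies position $h$ in at most $h(v)$ of the $w$-chains;*

*(b) each step between distinct consecutive points of a chain has its own member of $\mathcal E$ containing both points;*

*(c) each component $A$ of $\mathcal E$ contains at most $\varphi_w(A)$ of the $w$-chains.*

*Proof.* To *buy* an edge is to add to $\mathcal E$ a fairlet attaining its length.

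First buy a forest that connects all equivalent pairs. The vector $x/\delta$ is feasible for the corresponding cut LP, so by (1) and [19] this costs $O(C)$.

For each $w$, build a layered network with vertex capacities. It begins with one layer for each $h\in\mathcal H_w$, whose vertices are the points $v$, with capacities $h(v)$. It continues with one layer for each $\psi\in\Psi_w$, whose vertices are the bins of Lemma A.2. An arc between two point layers costs $\mathrm{len}(uv)$, or zero if $u=v$. Any other arc between consecutive layers costs the diameter of the union of its two ends.

Each fairlet $F$ sends $w(F)x_F$ units along a random path, chosen as follows.

- In layer $h$, choose $v\in F$ with probability $h(v)/h(F)$.
- In layer $\psi$, choose $v\in F$ with probability $\ell(v)/\ell(F)$. Then choose a bin according to the shipment from the node of $v$.

Capacities are respected, by $h(F)\ge w(F)$ and Lemma A.2(b). By the triangle inequality, this flow costs $O(C)$. Its value is $w\cdot t(x)\ge w\cdot N$.

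Compute an integral minimum-cost flow of value $w\cdot N$ and decompose it into paths. Their parts in the point layers are the chains. For each path, buy its edges between point layers. For each of its other arcs, buy $O(1)$ shortest paths connecting all nodes in the two ends. The total cost is $O(C)$, and (a) and (b) hold.

A component $A$ is a union of nodes. If it contains a chain, it contains all bins on that chain's path. By Lemma A.2(a), it contains at most $\min_{\psi\in\Psi_w}\psi(A)=\varphi_w(A)$ of the $w$-chains. ∎

### A.3 From chains to a packing

We need two lemmas about a connected multigraph $\Gamma$ with vertex set $V$. The first says that inequalities which can each be restored by a bounded flow can be restored simultaneously.

**Lemma A.4.** *Fix a full-dimensional polyhedral cone $\mathcal K=\{\zeta:a_l\cdot\zeta\ge0\text{ for all }l\}$. Suppose vectors $\zeta(v)$ satisfy $a_l\cdot\zeta(U)\ge-|\partial U|$ for all $l$ and all $U\subseteq V$. Then we can compute vectors $\zeta'(v)\in\mathcal K$ with $\|\zeta'(U)-\zeta(U)\|_\infty=O(|\partial U|)$ for all $U$.*

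*Proof.* We seek a vector-valued flow, with entries of absolute value at most $\Lambda$, that moves every $\zeta(v)$ into $\mathcal K$. This is a linear program. If it is infeasible, separation gives vectors $u(v)$ in the dual cone with
$$\sum_vu(v)\cdot\zeta(v)+\Lambda\sum_{vv'\in\Gamma}\|u(v)-u(v')\|_1<0.$$

The dual cone is pointed and generated by the $a_l$. Triangulating it, we can write each of its vectors as $u=\sum_l\lambda_l(u)a_l$, where the functions $\lambda_l\ge0$ are continuous and piecewise linear. They are therefore $O(1)$-Lipschitz.

Integrating the hypothesis over the superlevel sets of $v\mapsto\lambda_l(u(v))$ gives
$$\sum_v\lambda_l(u(v))\,a_l\cdot\zeta(v)\ge-\sum_{vv'\in\Gamma}|\lambda_l(u(v))-\lambda_l(u(v'))|.$$
Summing over $l$ yields a contradiction when $\Lambda$ is a large enough constant. ∎

Call $\Gamma$ *mixed* if its maximum degree is $O(1)$ and every vertex is within $O(1)$ hops of a point of each color.

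**Lemma A.5.** *Let $\Gamma$ be mixed. Suppose $m:V\to\mathbb R^r_{\ge0}$ has integral total $m(V)$, and that $Gm(U)\le\mu(U)+O(|\partial U|)$ coordinatewise for all $U\subseteq V$. Then we can compute a packing in $V$ with type counts $m(V)$ whose fairlets have hop-diameter $O(1)$.*

*Proof.* Order $V$ by a depth-first traversal of a spanning tree, and round down the prefix sums of each coordinate of $m$. This makes $m$ integral and preserves its total. Every subtree sum changes by less than one, so the change is a tree flow of less than one per edge. The cut hypothesis therefore persists.

For each color, max-flow min-cut now supplies the fairlets requested by $m$ with distinct points, along paths of congestion $O(1)$. We obtain a packing with the right counts. It remains to shorten its fairlets.

Let $J$ be a large constant. If $\Gamma$ has diameter at most $2J$, we are done. Otherwise take a maximal set of vertices at pairwise hop distance greater than $2J$, and call their Voronoi regions *cells*. Cells have $O(1)$ size and hop-diameter. Each contains a ball of radius $J$, in which lies a shortest path with $J$ edges. So for large $J$, each cell has at least $f$ points of every color.

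Give each fairlet a *home* among the cells it meets. By Hall's theorem, we can ensure that every cell with at least $f$ packed points is the home of some fairlet. Every other cell has an unpacked point of each color.

Fix a color, and let $u$ count its points in each cell. Let $u'$ be the counts after each packed point moves to the home of its fairlet. Both $u$ and $u'$ are at least one in every cell. The paths above give a flow between adjacent cells that turns $u$ into $u'$ and leaves each cell at most $J'=O(1)$ times.

Apply a $1/J'$ fraction of this flow $J'$ times. Every intermediate vector is a convex combination of $u$ and $u'$. So each cell always holds at least one unit, which covers its outflow in the next step. This transports $u$ to $u'$ with no mass taking more than $J'$ steps. By integrality of bipartite flows, there is an integral transport with the same bound.

Refill each fairlet's places of this color with points transported to its home. Doing so for every color proves the lemma. ∎

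**Theorem A.6.** *Given $S$, $x\in\mathcal P$ and $N\in\mathbb N^r$ with $t(x)\ge N$, we can compute a packing $P$ with $t(P)\ge N-r\mathbf 1$ and $\kappa_S(P)=O(\kappa_S(x))$.*

*Proof.* Apply Lemma A.3. Consider a component $A$ that contains a chain, and let $\mathcal E_A$ be its fairlets.

*A mixed graph.* Start with the points of all chains in $A$, and one edge for each step between distinct points. Degrees are $O(1)$ by Lemma A.3(a). Each chain contains every color, because $\mathcal H_w$ contains the vectors $\|w\|_\infty e_a$.

Add, as cliques, a maximal family of members of $\mathcal E_A$ that are disjoint from the chains and from each other. Call the resulting vertex set $V$. Every $F\in\mathcal E_A$ contains some $v_F\in V$.

To connect $V$, form an auxiliary graph. Join $v_F$ to the other points of $F\cap V$. For each point of $A$, list the members of $\mathcal E_A$ containing it, and join $v_F$ to $v_{F'}$ for consecutive members $F,F'$. This graph is connected and has total $d^p$-cost $O(\kappa_S(\mathcal E_A))$.

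Take a rooted spanning tree of it. Replace the edges from each vertex to its children by a path from that vertex through its children. The new tree has maximum degree three, and its cost is larger by only a constant factor.

Adding this tree to the chains and cliques gives a connected mixed graph $\Gamma$ with
$$\sum_{uv\in\Gamma}d(u,v)^p+\sum_{v\in V}d(v,S)^p=O(\kappa_S(\mathcal E_A)).\tag{3}$$

*One solution per cone.* Let $b_w(v)$ count the $w$-chains starting at $v$. A chain starting in $U\subseteq V$ either has its position $h$ in $U$ or crosses $\partial U$. Hence
$$b_w(U)\le h\cdot\mu(U)+|\partial U|\qquad(h\in\mathcal H_w).$$
For each $\sigma$, apply Lemma A.4 to $\zeta(v)=(\mu(v),(b_w(v))_{w\in W_\sigma})$ and the cone
$$\{(\mu,b):\ \mu\ge0,\ \ b_w\le h\cdot\mu\ \text{ for all } w\in W_\sigma,\ h\in\mathcal H_w\}.$$
By LP duality and Fact 3.2, every $(\mu,b)$ in this cone admits an $m\in I^*(\mu)$ with $w\cdot m\ge b_w$ for all $w\in W_\sigma$. Choosing such an $m$ at every vertex gives $m^\sigma:V\to\mathbb R^r_{\ge0}$ with
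$$Gm^\sigma(U)\le\mu(U)+O(|\partial U|),\qquad w\cdot m^\sigma(V)\ge b_w(V)\quad(w\in W_\sigma).$$

So $m^\sigma(V)$ lies in the polytope
$$\{m\in I^*(\mu(A)):w\cdot m\ge b_w(V)\text{ for all }w\in W_\sigma\}.$$
By Lemma A.3(c) and Fact 3.2, this polytope has an integer point. By Fact 3.4, it has an integer point $\bar m_A^\sigma$ within $O(1)$ of $m^\sigma(V)$.

*Mixing the cones.* We have $w\cdot\sum_A\bar m_A^\sigma\ge w\cdot N$ for all $w\in W_\sigma$. So for every $\pi\ge0$, some $\sigma$ satisfies $\pi\cdot\sum_A\bar m_A^\sigma\ge\pi\cdot N$. By LP duality, the system
$$\theta\ge0,\qquad\sum_\sigma\theta_{A\sigma}=1\ \text{ for all }A,\qquad\sum_{A,\sigma}\theta_{A\sigma}\bar m_A^\sigma\ge N$$
is feasible. In a basic solution, at most $r$ components have fractional $\theta$. Put $\bar m_A=\lfloor\sum_\sigma\theta_{A\sigma}\bar m_A^\sigma\rfloor$. Then $\bar m_A\in I(\mu(A))$ and $\sum_A\bar m_A\ge N-r\mathbf 1$.

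*Forming the fairlets.* In component $A$, let $m=\sum_\sigma\theta_{A\sigma}m^\sigma$. Change $m$ by $O(1)$ in total, keeping it nonnegative, so that $m(V)=\bar m_A$.

Now $G\bar m_A\le\mu(V)+O(1)$ and $G\bar m_A\le\mu(A)$. So after adding $O(1)$ points of $A$ to $V$, we have $G\bar m_A\le\mu(V)$. Attach each added point to $v_F$ for some $F\in\mathcal E_A$ containing it. The graph remains mixed and (3) still holds.

The hypothesis of Lemma A.5 now holds for $U=V$. It holds for every other nonempty $U$ because $|\partial U|\ge1$ absorbs the changes. The lemma gives a packing with counts $\bar m_A$. Its fairlets are disjoint and have hop-diameter $O(1)$ in a graph of bounded degree. By (3), it costs $O(\kappa_S(\mathcal E_A))$. Take the union over all $A$. ∎

### A.4 Restoring the exact counts

**Lemma A.7.** *Let $S\subseteq S'\subseteq Y$, and let $P$ be a packing with $t(P)\ge N-O(1)$. Suppose some packing $Q$, unknown to the algorithm, has $t(Q)=N$. In polynomial time we can find a packing with type counts exactly $N$, served by $S$ and $O(1)$ further centers of $S'$, at cost $O(\kappa_S(P)+\kappa_{S'}(Q))$.*

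*Proof.* Delete fairlets until $t(P)\le N$. A *request* is a pair consisting of a type and a center. The cheapest way to fill a list of requests with distinct points is a minimum-cost bipartite matching. The algorithm tries every list obtained from the requests of $P$ by $O(1)$ deletions and insertions. We show that one such list has counts $N$ and is cheap.

In each component $A$ of the hypergraph $P\cup Q$, decompose $t(Q|_A)-t(P|_A)$ into moves, using Fact 3.1 with $\mu=\mu(A)$. All these moves together sum to the bounded vector $N-t(P)$.

Choose an inclusion-minimal sub-multiset with the same sum. It has $O(1)$ elements, since by Dickson's lemma each possible sum has only finitely many minimal representations. Apply the chosen moves. The new counts total $N$, lie in $I(\mu(A))$ in each component, and require $O(1)$ deletions and insertions.

Perform the deletions. Place each request inserted in $A$ at the center serving some fairlet $F_0$ of $P\cup Q$ in $A$. We fill the new places one at a time.

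For a place of color $a$, the component has an unused point of that color. Take a sequence $F_0,\dots,F_l$ of distinct members of $P\cup Q$, with consecutive members intersecting, such that $F_l$ contains this point. Choose $v_j\in F_j$ of color $a$, with $v_l$ unused. Stop the sequence at its first unused point and erase loops.

The empty place takes $v_0$, the place vacated by $v_0$ takes the next point, and so on. We have $\sum_jd(v_j,v_{j+1})^p=O(\kappa_S(P)+\kappa_{S'}(Q))$. So this shift multiplies the cost by at most $2^{p-1}$ and adds $O(\kappa_S(P)+\kappa_{S'}(Q))$. There are only $O(1)$ shifts. ∎

**Proof of Theorem 5.2.** Minimize $\kappa_S(x)$ over $x\in\mathcal P$ with $t(x)\ge N$, using Lemma A.1. Apply Theorem A.6, and then Lemma A.7 with $S'=S$. ∎

## B Surplus: Analysis

Let $(S^*,Q)$ be a solution with $|S^*|\le k$, $t(Q)=N$ and cost at most $B$. For a vector $x$, let $x_Q$ be its restriction to the fairlets that meet a fairlet of $Q$.

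**Lemma B.1.** *Without knowing $Q$, we can list polynomially many vectors of $\mathcal P$, one of which satisfies $t(x_Q)\ge N-(2r+3)\mathbf 1$ and $\kappa_Y(x_Q)\le(r+1)B$.*

*Proof.* For each $\pi$ in the grid $\{0,B/n,2B/n,\dots,B\}^r$, compute an exact maximizer $x^\pi$ of $\pi\cdot t(x)-\kappa_Y(x)$ over $\mathcal P$.

Replacing $x^\pi_Q$ by $Q$ gives another point of $\mathcal P$. To see this, let $V_Q$ be the set of points covered by $Q$. The point constraints clearly hold. The weight inside a set $A$ is at most
$$\varphi_w(A\cap V_Q)+\varphi_w(A\setminus V_Q)\le\varphi_w(A).$$
Optimality of $x^\pi$ therefore gives
$$\kappa_Y(x^\pi_Q)+\pi\cdot\big(N-t(x^\pi_Q)\big)\le\kappa_Y(Q)\le B.$$

For an arbitrary $\pi\in[0,B]^r$, the vector computed for a nearest grid point satisfies the same inequality with right side $(r+1)B$. By the minimax theorem, a single convex combination $x$ of the computed vectors satisfies
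$$\kappa_Y(x_Q)+\pi\cdot(N-t(x_Q))\le(r+1)B\qquad\text{for all }\pi\in[0,B]^r.$$
Taking $\pi=0$ and $\pi=Be_j$ yields $\kappa_Y(x_Q)\le(r+1)B$ and $t(x_Q)\ge N-(r+1)\mathbf 1$.

By Carathéodory's theorem, $r+2$ of the vectors suffice for these two bounds. Round their coefficients down to multiples of $1/n$. The result stays in $\mathcal P$ and loses at most $r+2$ more in each count. There are polynomially many combinations of this form. ∎

Fix the vector $x$ from Lemma B.1, and let $N'=\max(0,N-(2r+3)\mathbf 1)$. The next lemma uses the iterative rounding of [22, 25]. We include the argument to cover all $p$.

**Lemma B.2.** *We can compute $S$ with $|S|\le k+2(r+1)$, and $0\le x'\le x$, such that $t(x')\ge N'$ and $\kappa_S(x')=O(B)$.*

*Proof.* Regard each fairlet $F$ as a client of weight $x_F$, located at some $v_F\in F$. Note that $\kappa_S(F)=\Theta(\kappa_Y(F)+d(v_F,S)^p)$ for every $S$. Solve the linear program
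$$\min\sum_{i,F}x_Fu_{iF}\big(\kappa_Y(F)+d(v_F,i)^p\big)$$
subject to
$$0\le u_{iF}\le y_i\le1,\quad\sum_iy_i\le k,\quad\sum_iu_{iF}\le1,\quad\sum_{F\text{ of type }j}x_F\sum_iu_{iF}\ge N'_j .$$

Its value is $O(B)$. Indeed, open $S^*$ and serve the fairlets that meet $Q$. A fairlet meeting $Q$ at $v$ costs $O(\kappa_Y(F)+d(v,S^*)^p)$, and $\sum_{F\ni v}x_F\le1$.

Round positive distances up to powers of two, and call the result $d'$. Split centers into co-located copies so that each client has a set $E_F$ with $u_{iF}=y_i$ on $E_F$ and $u_{iF}=0$ elsewhere.

We maintain a linear program in $y$ alone. It keeps the bounds $0\le y\le1$, the bound on the number of centers and the $r$ coverage constraints. Per unit of weight, a client pays $\kappa_Y(F)$ times its coverage, plus a connection cost. The remaining ingredients are as follows.

- A *partial* client has coverage $y(E_F)$, constraint $y(E_F)\le1$ and connection cost $\sum_{i\in E_F}y_id'(v_F,i)^p$. Initially all clients are partial.
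- A *full* client has coverage one and radius $R_F=\max_{i\in E_F}d'(v_F,i)$. Let $E_F^-=\{i\in E_F:d'(v_F,i)<R_F\}$. Its constraint is $y(E^-_F)\le1$, and its connection cost is $\sum_{i\in E_F^-}y_id'(v_F,i)^p+(1-y(E_F^-))R_F^p$.
- There is a family of disjoint *anchor* sets $E$, initially empty. Each has a radius and the constraint $y(E)=1$.

Repeatedly compute an optimal vertex. If the constraint of a partial client is tight, make the client full. If the constraint of a full client is tight, replace $E_F$ by $E_F^-$ and update its radius. In either case, if $E_F$ now meets no anchor of radius at most $R_F$, delete the anchors it meets and make it an anchor of radius $R_F$.

These updates keep the current $y$ feasible at the same cost. They can occur only polynomially many times.

At the final vertex no client constraint is tight. The anchors are disjoint, and an anchor with one fractional variable has at least two. So at most $2(r+1)$ variables are fractional. Let $S$ be the support of $y$, and let $x'_F$ be $x_F$ times the coverage of $F$.

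For a partial client, its coverage times $d(v_F,S)^p$ is at most its connection cost. The set of a full client met an anchor of radius at most $R_F$ right after its last update. An anchor is only ever replaced by an intersecting anchor of at most half its radius. Hence
$$d(v_F,S)\le R_F+2R_F\left(1+\tfrac12+\tfrac14+\cdots\right)=5R_F.$$
It follows that $d(v_F,S)^p$ is at most $5^p$ times the connection cost. Thus $\kappa_S(x')=O(B)$. ∎

**Proof of Theorem 5.3.** Try every vector listed by Lemma B.1, and apply Lemma B.2. Since $0\le x'\le x$, we have $x'\in\mathcal P$. Theorem A.6 gives a packing with counts at least $N-O(1)$ and cost $O(B)$. Lemma A.7 with $S'=Y$ restores the counts using $O(1)$ more centers. ∎

## C Stable: Analysis

Scale distances so that $B=1$. Put
$$\epsilon=\frac1{64f^2},\qquad n_0=16f^2+3^p.$$
We choose three further constants $M\ll M'\ll K$, each large enough in terms of $f$, $p$ and the preceding ones. Balls are closed and refer to the metric $d$.

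Fix a solution with $k$ centers, type counts $N$ and cost at most one. For a center $i$, let $C_i$ be its cluster, $n_i=|C_i|$, $b_i$ its cost, and $\tau_i=n_i^{-1/p}$. No cluster is empty, since $\mathrm{OPT}_{k-1}(N)>K$. Each $C_i$ lies within distance one of $i$ and has at least $n_i/f$ points of every color. By Markov's inequality,
$$\mathrm{Ball}\big(i,(2fb_i/n_i)^{1/p}\big)\text{ contains at least }n_i/(2f)\text{ points of every color.}\tag{4}$$

Merging $C_i$ into $C_{i'}$ gives a solution with $k-1$ centers and cost at most $2^{p-1}(1+n_id(i,i')^p)$. So for large $K$ we have $d(i,i')>3M'\tau_i$ for all $i'\ne i$.

The balls $\mathcal B_i=\mathrm{Ball}(i,M'\tau_i)$ are therefore disjoint. A point of $\mathcal B_i$ that belongs to another cluster pays at least $(M'\tau_i)^p$. So there are at most $\epsilon n_i$ such points.

Call $i$ *crowded* if $\mathcal B_i$ contains at least $\epsilon n_i+f$ outliers of every color.

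**Lemma C.1.** *At most $\lceil f/\epsilon\rceil$ centers are crowded.*

*Proof.* Suppose there are more. Delete the smallest crowded cluster $C_{i_0}$. The outliers in each other crowded ball $\mathcal B_i$ can form at least $\epsilon n_{i_0}/f$ fairlets of any desired types. So all deleted fairlets can be rebuilt in those balls.

Each of the $n_{i_0}$ new inliers pays at most $M'^p/n_{i_0}$. This gives $\mathrm{OPT}_{k-1}(N)\le1+M'^p\le K$, a contradiction. ∎

The algorithm guesses the set $S_0$ of crowded centers.

For $y\in Y$, let $\rho(y)$ be the least $\rho>0$ such that $\mathrm{Ball}(y,\rho)$ contains at least $\rho^{-p}$ points of every color. By (4), $\rho(i)^{-p}\ge n_i/(2f)$ for every center $i$. Call $y$ *dense* if $\rho(y)^{-p}\ge n_0$.

A center that is not crowded is *regular* if some dense candidate is within distance 3 of it, and *remote* otherwise. A center that is not dense has $n_i<2fn_0$. In particular, remote clusters have constant size.

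The algorithm builds a list of centers as follows.

1. Scan the dense candidates by increasing $\rho$. Keep $y$ if no previously kept candidate is within $M\rho(y)$.
2. Discard each kept $y$ that has a member of $S_0$ within $M\rho(y)$.
3. For each survivor $y$, consider the candidates within $3\rho(y)$ of $y$. Let $y^\sharp$ be the one with the smallest ball containing at least $\rho(y)^{-p}/(4f)$ points of every color.

Let $Y'$ consist of $S_0$ and all the $y^\sharp$. By construction,
$$y^\sharp\text{ is at distance at least }(M-6)\rho(y)\text{ from every other member of }Y'.\tag{5}$$

**Lemma C.2.** *Every regular cluster can be reassigned to some $y^\sharp$ so that the whole solution costs at most a constant $\gamma$ depending only on $f$ and $p$.*

*Proof.* Let $i$ be regular. If $i$ is dense, step 1 keeps some $y$ with $\rho(y)\le\rho(i)$ and $d(i,y)\le M\rho(i)$. If $i$ is not dense, it keeps some $y$ with $\rho(y)\le\rho(i)$ and $d(i,y)\le3+M\rho(i)$. In this second case $\tau_i\ge1/(2fn_0)$.

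Since $\rho(i)\le2f\tau_i$, a large enough $M'$ ensures $\mathrm{Ball}(y,M\rho(y))\subseteq\mathcal B_i$ in both cases. As $\mathcal B_i$ contains no other center, $y$ survives step 2.

Let $u=\rho(y)^{-p}$, so that $u\ge\max(n_0,n_i/(2f))$. Since $i$ is not crowded, there is a color $a$ for which the number of points in $\mathcal B_i\setminus C_i$ is less than
$$2\epsilon n_i+f\le u/(8f).$$

The ball $\mathrm{Ball}(y,\rho(y))$ has at least $u$ points of color $a$, and hence at least $u/2$ points of $C_i$. So $n_i\ge u/2$. These points pay at most one in total, so one of them is within $2\rho(y)$ of $i$. Thus $d(i,y)\le3\rho(y)$, and $i$ competes in step 3.

Let $\theta$ be the radius achieved by $y^\sharp$ in that step. Comparing with $y$ gives $\theta\le\rho(y)$, so $\mathrm{Ball}(y^\sharp,\theta)\subseteq\mathcal B_i$. Comparing with $i$, and using (4) with $n_i\ge u/2$, gives $\theta^p\le2fb_i/n_i$.

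Counting color $a$ again, $\mathrm{Ball}(y^\sharp,\theta)$ contains at least $u/(8f)\ge n_i/(16f^2)$ points of $C_i$. One of them is within $(16f^2b_i/n_i)^{1/p}$ of $i$. Hence
$$n_i\,d(i,y^\sharp)^p\le2^{p}\cdot16f^2\,b_i .$$
Moving $C_i$ to $y^\sharp$ therefore multiplies its cost by a factor depending only on $f$ and $p$. ∎

**Proof of Theorem 5.4.** Consider the solution given by Lemma C.2. Let $X_{\rm far}$ be the set of points at distance more than 2 from every dense candidate and from $S_0$.

Remote clusters lie inside $X_{\rm far}$, because their centers are at distance more than 3 from all these candidates. For $S_0$, this uses $3M'\tau_i\ge3$. Crowded clusters avoid $X_{\rm far}$. So do regular clusters, because $d(i,y)\le3\rho(y)\le1$ in the proof of Lemma C.2. We treat the two parts separately.

*Remote clusters.* Each has a type count vector $\xi\in\mathbb N^r$ with $0<\|\xi\|_1<2fn_0$. Guess how many remote clusters have each of these $O(1)$ vectors.

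The vectors $G\xi$ are the columns of another fixed matrix with positive entries. Apply Theorem 5.2 for that matrix to the points $X_{\rm far}$, with $S=Y$. Serve each returned set from its best center. This reproduces the type counts of the remote clusters at cost $O(1)$, using no more centers.

*The other clusters.* Their centers lie in $Y'$. Call the members of $Y'$ that they use *open*, and the rest *closed*. If none is open, we are done. If none is closed, apply Theorem 5.2 to $X\setminus X_{\rm far}$ with $S=Y'$.

Otherwise, guess an open $o$ and a closed $y^\sharp$ at minimum distance $R$. The closed member has this form because all of $S_0$ is open. By (5), $R\ge(M-6)\rho(y)$.

Join members of $Y'$ at distance less than $R$, and call the components *blocks*. Each block is entirely open or entirely closed. Give the points of $\mathrm{Ball}(y,\rho(y))$, which avoid $X_{\rm far}$, to the block of $o$. Give every other point outside $X_{\rm far}$ to the block of its nearest member of $Y'$.

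Call a fairlet of these clusters *long* if one of its points is at distance at least $R/2$ from its center. There are at most $\gamma(2/R)^p$ long fairlets. For large $M$, the total number of points in them is at most
$$f\gamma(2/R)^p\le\rho(y)^{-p}.$$

Every point of $\mathrm{Ball}(y,\rho(y))$ is within $4\rho(y)<R/2$ of $y^\sharp$. It is therefore more than $R/2$ from every open center, and only long fairlets can use it.

Delete the long fairlets. The ball contains at least $\rho(y)^{-p}$ points of every color, all now unused. Rebuild the deleted fairlets there, with the same types, and assign them to $o$. This adds at most $f\gamma(2/R)^p(2R)^p=O(1)$ to the cost.

For a point of a fairlet that is not long, the nearest member of $Y'$ is at distance less than $R$ from the fairlet's center. So the point was given to that center's block. We have thus found a solution of cost $O(1)$ in which every block uses only its own points, and opens all of its centers or none.

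For each block and each count vector, apply Theorem 5.2 to the block's points and centers. A knapsack dynamic program then chooses the open blocks and their count vectors. Its state is the number of centers used and the total type counts, so it has polynomial size. Together with the remote clusters, it returns at most $k$ centers, type counts $N$ and cost $O(1)$. ∎

**Deriving Theorem 5.1.** Let $N$ be the type counts of an optimal solution. Choose a power of two $B_0$ with $\mathrm{OPT}\le B_0\le2\,\mathrm{OPT}$. If $\mathrm{OPT}=0$, instead take $B_0$ to be a small constant times the least positive value of $d^p$, so that a cost of $O(B_0)$ must be zero. We may take $K$ to be a power of two. Polynomially many guesses of $B$ then include all the values $K^jB_0$ with $0\le j\le s$.

If $k>s$ and $\mathrm{OPT}_{k-s}(N)\le K^sB_0$, Theorem 5.3 gives a solution with at most $k$ centers and cost $O(B_0)$.

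Otherwise, since $\mathrm{OPT}_0(N)=\infty$, there is a least $j<\min(s,k)$ with $\mathrm{OPT}_{k-j-1}(N)>K^{j+1}B_0$. By minimality, $\mathrm{OPT}_{k-j}(N)\le K^jB_0$. Theorem 5.4 gives a solution with at most $k-j$ centers and cost $O(B_0)$.

In both cases every cluster is a disjoint union of fairlets, and so is balanced. The inliers have color vector $GN=\mu(X)-z$, so exactly $z_a$ points of each color $a$ are discarded. ∎
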